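\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Nu}{N_{\mathrm{unif}}}
\newcommand{\Na}{N_{\mathrm{avg}}}
\newcommand{\im}{\mathrm{i}}

\title{How Task Similarity Determines the Number of Tasks and of Samples per Task Needed for Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Meta-learning uses data from $N$ past tasks, with $m$ samples each, to design an algorithm that will be trained on $n$ samples of a new task. The task environment is $\epsilon$-related if the training sets of two new tasks are within Kullback-Leibler (KL) divergence $\epsilon$. Existing bounds in terms of $\epsilon$ leave open how much meta-training data is necessary and sufficient. We answer this question without assuming any shared structure among the tasks. If the divergence is bounded for every pair of tasks, then $\Theta(\epsilon)$ samples per task are necessary and sufficient, however large $n$ is. Above this threshold, and for $m\ll n$, estimating the meta-population loss of an arbitrary base-learner takes $(n/m)^{\Theta(\epsilon)}$ tasks. Competing with the Bayes-optimal base-learner, which knows the environment, takes $\log N=\Theta(\log d+\epsilon\log(en/m))$, where $d$ is the metric entropy of the data model. For $m=n$, it takes $d\,e^{\Theta(\epsilon)}$ tasks. If the divergence is bounded only on average, the result for $m=n$ is unchanged. For fixed $\epsilon$, however, the threshold on $m$ rises to $\sqrt n$, and the number of tasks becomes exponential in $n/m$, up to polylogarithmic factors in the threshold and in the exponent.
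\end{abstract}

\section{Introduction}

A meta-learner uses data from past tasks to choose the training algorithm, or base-learner, that will be run on a future task. In Baxter's model \cite{baxter}, all tasks are drawn independently from an unknown environment, and a base-learner is judged by its \textit{meta-population loss}, the average test loss that it attains on a new task.

Jose and Simeone \cite{js} call an environment $\epsilon$-related if the data sets of two of its tasks are within divergence $\epsilon$, either on average or for all pairs. They asked how the required numbers of tasks and of samples per task depend on $\epsilon$. Their result bounds the average absolute gap between the meta-training loss of a given algorithm and its loss on a new task. The bound contains a term of order $\sqrt\epsilon$ that does not vanish with more data. It does not say what other procedures could achieve, or what is impossible.

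To study the amount of data per task as a resource, we separate the number $m$ of samples in each meta-training task from the number $n\ge m$ on which the base-learner will be run. The setting of \cite{js} is $m=n$. The case $m\ll n$ arises when a personalization rule is designed from many users with short histories, or when an in-context learner is trained on short sequences and used on long ones. We ask: \textit{If nothing is known about how the tasks are related except for the number $\epsilon$, which pairs $(N,m)$ suffice to predict the performance of a base-learner, and which suffice to find a nearly optimal one?}

\subsection{Related Work}

Information-theoretic analyses of meta-learning \cite{js,js0,chen,hd} give algorithm-dependent upper bounds for $m=n$. Lucas et al.\ \cite{lucas} prove minimax lower bounds under a pairwise KL condition, with upper bounds for hierarchical linear regression. Limits of adaptation for tasks that share an optimal classifier are studied in \cite{hk,hx}.

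Meta-learning with few samples per task is known to be possible under structural assumptions. These include realizability with a bounded dual Helly number \cite{aliak,alon}, noiseless labels from a VC class \cite{yhc}, finitely many tasks \cite{rss,vs}, and binary data \cite{tkv,vkvk}. There, the required $m$ is set by the structure. Here it is set by similarity alone.

Competing with a learner that knows the environment is the empirical Bayes problem \cite{robbins}. For Gaussian location models, the nonparametric guarantees of \cite{sg} degrade exponentially with the dimension, whereas linear dependence on the dimension is known for mixtures with a fixed number of components \cite{doss}. Our bounds are linear in the complexity of an arbitrary data model.

Several of our tools are classical. The estimator below is in the spirit of simulation-extrapolation \cite{simex}, and its analysis belongs to the polynomial method \cite{wy}. We also use soft covering \cite{hv}, minimum distance estimation \cite{yatracos}, coset coding \cite{ow}, and a bound on Bernstein coefficients from \cite{vkvk}.

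\subsection{Main Contributions}

We first show that, when all pairs of tasks are $\epsilon$-related, any bounded statistic of $n$ samples of one task can be evaluated in expectation from tasks with $O(\epsilon)$ samples. The procedure uses the statistic as a black box and needs no data model. Its sample size per task, its number of tasks and its residual error are all matched by lower bounds.

We then determine, up to constants in the exponent, the number of tasks needed to compete with the Bayes-optimal base-learner. Finally, we show that the two forms of relatedness in \cite{js} are equally useful when $m=n$ and very different when $m\ll n$. For fixed $\epsilon$, one requires a constant number of samples per task and the other requires $n^{1/2+o(1)}$.

\section{Problem Definition}

This section defines the two learners, the performance criterion and the measures of task relatedness. Logarithms are natural. The symbols $c,C$ denote positive absolute constants that may change from line to line, $C_\delta$ depends only on $\delta$, and $\epsilon_0$ is a sufficiently large absolute constant. We write $Pf=\int f\,dP$. Spaces are standard Borel, and we assume that the suprema we take are measurable and that infima over model parameters are attained.

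\subsection{Base-Learner}

We identify a task with its data distribution $P$ on a space $\cZ$. Given a loss $l:\cW\times\cZ\to[0,1]$, the population loss of a model parameter $w\in\cW$ is $L_P(w)=\E_{Z\sim P}[l(w,Z)]$. A base-learner $A$ is any stochastic mapping from $\cZ^n$ to $\cW$.

\subsection{Meta-Learner}

An environment $Q$ is a distribution over tasks. A data set of $j$ samples from a random task has law
\[
Q^{(j)}=\E_{P\sim Q}[P^{\otimes j}].
\]
The meta-learner observes independent data sets $S_1,\dots,S_N\sim Q^{(m)}$, where $1\le m\le n$, and outputs a base-learner $\hat A$. It knows $n$, the loss and the parameter $\epsilon$ defined below, but not $Q$.

\subsection{Excess Meta-Population Loss}

The meta-population loss of $A$, averaged over the environment, and its optimal value are
\[
\cL_Q(A)=\E_{P\sim Q}\,\E_{S\sim P^{\otimes n}}[L_P(A(S))],\qquad \cL_Q^*=\inf_A\cL_Q(A).
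\]
The infimum ranges over all base-learners. The \textit{excess loss} of $\hat A$ is $\cL_Q(\hat A)-\cL^*_Q$. A base-learner with small excess loss is therefore competitive with every choice of initialization, regularizer or representation.

\subsection{Measures of Task Relatedness}

We apply the definition of \cite{js} to the training sets seen by the base-learner.

\begin{definition}
An environment $Q$ is \emph{$\epsilon$-related on average} if $\E[\KL(P^{\otimes n}\|P'^{\otimes n})]\le\epsilon$ for independent $P,P'\sim Q$. It is \emph{uniformly $\epsilon$-related} if $\KL(P^{\otimes n}\|P'^{\otimes n})\le\epsilon$ for all pairs of its tasks.
\end{definition}

We also use the Hellinger distance, $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It satisfies
\[
h^2\le\KL,\qquad h^2\le4D_{\mathrm{JS}},\qquad \TV(P^{\otimes j},P'^{\otimes j})\le\sqrt j\,h(P,P'),
\]
where $D_{\mathrm{JS}}$ is the Jensen-Shannon divergence and $\TV$ is the total variation distance. Throughout, we set
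\[
\eta=\sqrt{\epsilon/n}.
\]
This is the unit in which we measure excess loss. Under either form of relatedness, some task $R$ has $\E_{P\sim Q}[h^2(P,R)]\le\eta^2$. The base-learner that ignores its data and returns a minimizer of $L_R$ then has excess loss at most $2\eta$. To capture the benefit of adapting to the new task, a guarantee must be a small fraction of $\eta$.

\section{Main Results}

We first consider estimating the meta-population loss of given base-learners, and then turn to minimizing it over all base-learners.

\subsection{Estimating the Meta-Population Loss}

Let $f:\cZ^n\to[0,1]$. We wish to estimate $Q^{(n)}f$, although no task may supply $n$ samples. The idea is to evaluate $f$ on data sets that mix several tasks, and to extrapolate in the share contributed by one of them.

Take a group of $\lceil n/m\rceil+1$ meta-training tasks. Set the first one aside, and form a list of $n$ samples from the others. For $t\in[0,1]$, obtain a \textit{hybrid data set} $H_t$ as follows. Choose $m$ positions of the list uniformly at random, mark each of them independently with probability $t$, and overwrite the marked positions with distinct samples of the first task.

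Let $r_i=\binom mi/\binom ni$. For an integer $1\le k\le m$, let $\nu_0,\dots,\nu_k$ solve
\begin{equation}\label{eq:weights}
\sum_{j=0}^k\nu_j\,(j/k)^i=\frac1{r_i},\qquad i=0,\dots,k,
\end{equation}
with $0^0=1$, and define
\[
\Phi_f=\sum_{j=0}^k\nu_j\,f(H_{j/k}).
\]
For $k=1$, this is the linear extrapolation $f(H_0)+\frac nm(f(H_1)-f(H_0))$.

\begin{theorem}\label{thm:extra}
Suppose that $nh^2(P,P')\le\epsilon$ for all pairs of tasks, as holds when $Q$ is uniformly $\epsilon$-related. If $32\epsilon\le k\le m$, then every $f:\cZ^n\to[0,1]$ satisfies
\[
\bigl|\E[\Phi_f]-Q^{(n)}f\bigr|\le\Bigl(\frac{C\epsilon}{k}\Bigr)^{k/2},\qquad|\Phi_f|\le\Bigl(\frac{8en}{m}\Bigr)^k.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:extra}.
\end{proof}

The bias bound depends neither on $n$ nor on the data space. The reason is that, when the expectation of $f$ is expanded in the differences between tasks, the terms of order much larger than $\epsilon$ are negligible, and a term of order $k$ involves only $k$ samples of the first task. Since only the Hellinger distance is used, a per-sample Jensen-Shannon bound also suffices, and the tasks may have different supports.

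\begin{corollary}\label{cor:eval}
Let $\{A_u\}_{u\in\mathcal U}$ be any finite family of base-learners. Let $Q$ be uniformly $\epsilon$-related with $\epsilon\ge1$, let $\delta\in(0,1/2)$, and put $K=\epsilon+\log(1/\delta)$. If
\[
m\ge CK\qquad\mbox{and}\qquad N\ge(en/m)^{CK}\log(2|\mathcal U|),
\]
then all the losses $\cL_Q(A_u)$ can be estimated within $\delta$ with probability at least $1-\delta$. Minimizing the estimate yields a hyperparameter $u$ whose loss is within $2\delta$ of the best.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:extra}, with $n+1$ and $2\epsilon$ in place of $n$ and $\epsilon$, to $f_u(z_{1:n+1})=\E[l(A_u(z_{1:n}),z_{n+1})]$. Taking $k$ to be a large constant multiple of $K$ makes the bias at most $\delta/2$. Average $\Phi_{f_u}$ over disjoint groups of tasks, and apply Hoeffding's inequality with a union bound over $u$.
\end{proof}

These requirements cannot be improved by any other estimator, except for the constants.

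\begin{theorem}\label{thm:evallower}
Let $\epsilon_0\le\epsilon\le n$. In each of the following cases, there are a base-learner $A$, a loss and two uniformly $\epsilon$-related environments such that no estimator of $\cL_Q(A)$ has error at most $\alpha$ with probability $2/3$ in both:
\begin{itemize}
\item[(a)] $\alpha=1/4$, and either $m\le c\epsilon$ or $N\le(cn/m)^{c\epsilon}$;
\item[(b)] $\alpha=(c\epsilon/m)^{m/2}$, $m\ge\epsilon$, $n\ge Cm\log m$, and $N$ is arbitrary.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

At constant accuracy, $\Theta(\epsilon)$ samples per task are thus necessary and sufficient. For $C\epsilon\le m\le n/C$, the number of tasks is $(n/m)^{\Theta(\epsilon)}$. Taking $k=m$ in Theorem~\ref{thm:extra} also shows that, in the range of part (b), the error that remains with unlimited tasks is $(\Theta(\epsilon/m))^{m/2}$.

\subsection{Competing with the Optimal Base-Learner}

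To search over all base-learners, we need a model for the data of a single task.

\begin{assumption}\label{as:model}
The tasks belong to a known family $\cP$. There is a set $\cP_0$ of at most $e^d$ distributions, $d\ge1$, such that every member of $\cP$ is within Hellinger distance $1/n$ of a member of $\cP_0$.
\end{assumption}

One may take $d=\log|\cP|$ for a finite family, and $d=O(p\log n)$ for a smooth family with $p$ bounded parameters. The environment remains an arbitrary distribution on $\cP$.

Fix $\epsilon,\delta,d,m,n$. Let $\Nu$ be the smallest $N$ with the following property. For every loss and every family satisfying Assumption~\ref{as:model}, some meta-learner achieves
\begin{equation}\label{eq:goal}
\cL_Q(\hat A)-\cL^*_Q\le\delta\eta\quad\mbox{with probability at least }1-\delta
\end{equation}
in every uniformly $\epsilon$-related environment on $\cP$. Set $\Nu=\infty$ if there is no such $N$. Define $\Na\ge\Nu$ in the same way for environments that are $\epsilon$-related on average.

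\begin{theorem}\label{thm:main}
Let $\delta\le1/40$, $\epsilon\ge\epsilon_0$, $d\ge11\epsilon$ and $n\ge C_\delta\epsilon$.
\begin{itemize}
\item[(a)] If $m=n$, then $d\,e^{c\epsilon}\le\Nu\le\Na\le d\,e^{C_\delta\epsilon}$.
\item[(b)] If $m\le c\epsilon$, then $\Nu=\infty$.
\item[(c)] If $C_\delta\epsilon\le m\le n$, then
\[
\max\Bigl\{d\,\frac nm\,e^{c\epsilon},\ \Bigl(\frac{en}m\Bigr)^{c\epsilon}\Bigr\}\le\Nu\le d\,\Bigl(\frac{en}m\Bigr)^{C_\delta\epsilon}.
\]
In particular, $\log\Nu=\Theta_\delta\bigl(\log d+\epsilon\log(en/m)\bigr)$.
\end{itemize}
The upper bounds hold for all $\epsilon\ge1$ and $d\ge1$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

Although an environment on $\cP_0$ has about $e^d$ free parameters, the number of tasks grows only linearly in $d$. The exponential cost is carried entirely by the dissimilarity $\epsilon$.

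Part (a) covers the setting of \cite{js} under both forms of relatedness. For $m\ll n$, the two forms behave differently.

\begin{theorem}\label{thm:avg}
Fix $\epsilon\ge\epsilon_0$ and $\delta\le c/\sqrt\epsilon$. There is $C_0=C_0(\epsilon,\delta)$ such that the following holds for $n\ge C_0$ and $d\ge2\log n$.
\begin{itemize}
\item[(a)] If $m\le c\sqrt n$, then $\Na=\infty$.
\item[(b)] If $\sqrt n(\log n)^{C_0}\le m\le n$, then
\[
c\exp\Bigl(c\,\frac nm\Bigr)\le\Na\le d\,\exp\Bigl(\frac nm(\log n)^{C_0}\Bigr).
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

An average bound permits rare tasks that are far from the rest. These tasks can cancel the low-order moments of the typical ones, which are all that short data sets reveal. A nearly quadratic saving in samples per task nevertheless remains possible, for every data model.

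The results leave some gaps. The constants in the exponents are not matched, and we have not optimized the dependence on $\delta$. Theorem~\ref{thm:main}(c) does not decide whether $d$ must multiply the full power of $n/m$, and Theorem~\ref{thm:avg} does not track $\epsilon$. Finally, while $\Phi_f$ needs only $k+1$ evaluations of $f$, the meta-learners of this subsection use exhaustive search.

\section{Examples}

We illustrate the bounds on counterparts of the two examples in \cite{js}.

\subsection{Gaussian Mean Estimation}

Let the tasks be $\mathcal N(\tau,\sigma^2I_p)$, with the means $\tau$ distributed arbitrarily on an unknown set of diameter $r$. The environment is uniformly $\epsilon$-related with $\epsilon=nr^2/(2\sigma^2)$. By Corollary~\ref{cor:eval}, the loss of any base-learner on $n$ samples can be predicted within $\delta$ from tasks with
\[
m=O\bigl(nr^2/\sigma^2+\log(1/\delta)\bigr)
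\]
samples. When the spread of the means is small relative to the noise, this is a small fraction of $n$. Neither $m$ nor $N$ depends on the dimension $p$.

\subsection{Logistic Regression}

Let $X\in\mathbb R^p$ have a known distribution with $\E[XX^\top]\preceq I_p$. Let the label follow a logistic model with weight vector $\tau$ in the unit ball, and use the classification loss. Two tasks have per-sample KL divergence at most $\|\tau-\tau'\|^2/8$, so Assumption~\ref{as:model} holds with $d=p\log(3n)$. If $\tau$ has covariance $\Sigma$ under the environment, we may take $\epsilon=\max\{1,n\,\mathrm{tr}(\Sigma)/4\}$ on average.

For $m=n\ge C_\delta\epsilon$, Theorem~\ref{thm:main} shows that $p\log(3n)\,e^{C_\delta\epsilon}$ tasks suffice for \eqref{eq:goal}. The weights may form clusters, lie near a subspace, or have any other distribution. The same meta-learner competes with the rule that is tailored to that distribution.

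\appendices

\section{Proof of Theorem~\ref{thm:extra}}\label{app:extra}

We condition on the tasks in the group. Let $P$ be the first task, and let $R_a$ be the task that supplies position $a$ of the list. The samples are then independent. Define the polynomial
\[
F(z)=\int f\ d\bigotimes_{a=1}^n\bigl(R_a+z(P-R_a)\bigr)=\sum_{i=0}^nc_iz^i,
\]
so that $F(1)=P^{\otimes n}f$. We need the following lemma, which is proved at the end of this appendix.

\begin{lemma}\label{lem:tail}
If $k\ge32\epsilon$, then $\sum_{i>k}|c_i|\le(8e\epsilon/k)^{k/2}$.
\end{lemma}

We first bound the weights. Let $\ell_j(t)=\prod_{a\ne j}(kt-a)/(j-a)$, with $a,j\in\{0,\dots,k\}$, be the Lagrange polynomials for the nodes $j/k$. Write $\ell_{j,i}$ for the coefficient of $t^i$ in $\ell_j$. The solution of \eqref{eq:weights} is $\nu_j=\sum_i\ell_{j,i}/r_i$. We have
\[
\sum_i|\ell_{j,i}|\le\frac{\prod_{a\ne j}(k+a)}{j!\,(k-j)!}\le\binom{2k}k\binom kj.
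\]
Since $r_i$ is nonincreasing in $i$,
\begin{equation}\label{eq:nu}
\sum_j|\nu_j|\le\frac{8^k}{r_k}\le8^k\,\frac{(en/k)^k}{(m/k)^k}.
\end{equation}
This is the claimed bound on $|\Phi_f|$.

For $I\subseteq\{1,\dots,n\}$, let $\pi_I$ be the signed product measure with factor $P-R_a$ for $a\in I$ and factor $R_a$ otherwise. Then $c_i=\sum_{|I|=i}\pi_If$. Given the set $M$ of marked positions, the law of $H_t$ is $\sum_{I\subseteq M}\pi_I$. A fixed set of size $i$ is contained in $M$ with probability $r_it^i$. Hence $\E[f(H_t)]=\sum_ic_ir_it^i$, and \eqref{eq:weights} gives
\[
\E[\Phi_f]-F(1)=\sum_{i>k}c_i\Bigl(r_i\sum_j\nu_j(j/k)^i-1\Bigr).
\]
By \eqref{eq:nu} and $r_i\le r_k$, each parenthesis has absolute value at most $8^k+1$. Lemma~\ref{lem:tail} bounds the sum by $(C\epsilon/k)^{k/2}$. Averaging over the tasks proves the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $p$ and $r$ be densities of $P$ and $R_a$ with respect to a common measure. Put $u=\sqrt p-\sqrt r$ and $h^2=\int u^2$. Since $p-r=2u\sqrt r+u^2$, we have $2\int u\sqrt r=-h^2$ and
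\[
r+z(p-r)=(\sqrt r+zu)^2+(z-z^2)u^2.
\]
For complex $z$ with $|z|\ge1$, it follows that
\[
\int|r+z(p-r)|\le1+\bigl(|z|^2-\mathrm{Re}\,z+|z-z^2|\bigr)h^2\le1+4|z|^2\epsilon/n.
\]
Multiplying over $a$ yields $|F(z)|\le e^{4\epsilon|z|^2}$. Cauchy's estimate on the circle of radius $\varrho=\sqrt{k/(8\epsilon)}\ge2$ gives $|c_i|\le e^{k/2}\varrho^{-i}$. Summing over $i>k$ completes the proof.
\end{proof}

\section{Proofs of the Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:avg}}\label{app:upper}

We estimate $Q^{(n)}$ in total variation and then optimize the base-learner for the estimate. It suffices to obtain excess loss $C\delta\eta$, since $\delta$ can be rescaled. Throughout, $Q$ is $\epsilon$-related on average, $\epsilon\ge1$ and $n\ge C_\delta\epsilon$. We set
\[
\xi=\delta^6/21,\qquad D=\lceil e^{2\epsilon/\xi}/\xi^2\rceil\le e^{C_\delta\epsilon},\qquad\bar P=Q^{(1)}.
\]
A \emph{candidate} is the uniform distribution $\mu$ on a $D$-tuple from $\cP_0$ such that $\E_{P,P'\sim\mu}[h^2(P,P')]\le36\eta^2$. There are at most $e^{Dd}$ candidates. We use four lemmas, whose proofs follow the main argument.

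\begin{lemma}\label{lem:cover}
Some candidate $\mu_*$ has $\TV(\mu_*^{(n)},Q^{(n)})\le5\xi$, and all its atoms are within Hellinger distance $3\sqrt D\,\eta$ of $\bar P$.
\end{lemma}

\begin{lemma}\label{lem:convert}
From any candidate $\hat Q$ with $\TV(\hat Q^{(n)},Q^{(n)})\le\delta^6$, one can construct, without knowing $Q$, a base-learner with excess loss at most $C\delta\eta$.
\end{lemma}

\begin{lemma}\label{lem:quant}
Suppose that the $2D$ atoms of two candidates $\mu,\mu'$ satisfy $nh^2\le K$ pairwise. There is a map from $\cZ$ to an alphabet of size at most $(C'\log n)^{2D}$, with $C'=C'(K,D,\xi)$, whose application to each sample reduces $\TV(\mu^{(n)},\mu'^{(n)})$ by at most $2\xi$.
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $f:\{1,\dots,q\}^n\to[0,1]$, $s=\lceil Cq\sqrt n/\xi\rceil$ and $b=\lfloor m/q\rfloor\ge2s$. There is a function $\psi$ of $m$ samples such that $|p^{\otimes m}\psi-p^{\otimes n}f|\le\xi$ for every distribution $p$ on $\{1,\dots,q\}$, and
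\[
|\psi|\le\bigl(4s(b+1)e^{4s^2/b}\bigr)^q.
\]
\end{lemma}

\subsection{Selecting a Candidate}

Consider a list of candidates that contains $\mu_*$. Suppose that each ordered pair $\mu,\mu'$ on the list is given a test $f:\cZ^n\to[0,1]$ with
\begin{equation}\label{eq:test}
\mu^{(n)}f-\mu'^{(n)}f\ge\TV(\mu^{(n)},\mu'^{(n)})-2\xi.
\end{equation}
Suppose also that each $Q^{(n)}f$ has an estimator that uses $g$ tasks, has bias at most $\xi$, and is bounded by $B\ge1$. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:N}
N=\lceil C_\delta\,gB^2Dd\rceil
\end{equation}
tasks suffice to estimate all the values $Q^{(n)}f$ within $2\xi$, with probability at least $1-\delta/2$.

Choose the candidate $\hat Q$ whose values $\hat Q^{(n)}f$ have the smallest maximal discrepancy from these estimates. The discrepancy of $\mu_*$ is at most $7\xi$, and hence so is that of $\hat Q$. By \eqref{eq:test}, $\TV(\hat Q^{(n)},\mu_*^{(n)})\le16\xi$. Thus $\TV(\hat Q^{(n)},Q^{(n)})\le21\xi=\delta^6$, and Lemma~\ref{lem:convert} applies. It remains to supply the tests and their estimators.

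For Theorem~\ref{thm:main}, we use all candidates, and let each $f$ be the indicator of a set that attains the total variation distance. In part (a), $f(S_1)$ is an unbiased estimator, so $g=B=1$. In part (c), we use Theorem~\ref{thm:extra} with $k=\lceil C_\delta\epsilon\rceil$, so that $g\le3n/m$ and $B=(8en/m)^k$. Both upper bounds follow from \eqref{eq:N}.

For Theorem~\ref{thm:avg}, we first shorten the list. We use the following result \cite{birge}: from $N_0$ i.i.d.\ samples of any distribution $\bar P$, one can select $R_0\in\cP_0$ such that, with probability at least $1-\delta/2$,
\[
h^2(R_0,\bar P)\le C\Bigl(\min_{R\in\cP_0}h^2(R,\bar P)+\frac{d+\log(2/\delta)}{N_0}\Bigr).
\]
Convexity gives $\E_{P\sim Q}[h^2(P,\bar P)]\le\eta^2$, so the minimum is at most $4\eta^2$. One sample from each of $\lceil C_\delta dn\rceil$ separate tasks therefore gives $h(R_0,\bar P)\le C\eta$.

Keep the candidates whose atoms are all within $(3\sqrt D+C)\eta$ of $R_0$. This list contains $\mu_*$, and Lemma~\ref{lem:quant} applies to each pair on it with $K=K(\epsilon,\delta)$. Hence \eqref{eq:test} holds for a test that reads each sample through an alphabet of size $q\le(\log n)^{C_1}$, where $C_1=C_1(\epsilon,\delta)$. If $\sqrt n(\log n)^{C_0}\le m\le n$ and $C_0$ is large enough, Lemma~\ref{lem:poly} provides an estimator with $g=1$ and $\log B\le(n/m)(\log n)^{C_0-1}$. The upper bound follows from \eqref{eq:N}.

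\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $G_P=dP^{\otimes n}/dQ^{(n)}$. For $P\sim Q$ and $S\sim P^{\otimes n}$, convexity of the KL divergence gives $\E[\log G_P(S)]\le\epsilon$. The negative part of $\log G_P(S)$ has mean at most $1/e$. With $x=2\epsilon/\xi$, Markov's inequality thus gives $\Pr[G_P(S)>e^x]\le\xi$.

Draw $P_1,\dots,P_D$ independently from $Q$, and split each $G_{P_j}$ according to whether it exceeds $e^x$. The lower part has second moment at most $e^x$ under $Q\otimes Q^{(n)}$, and the upper part has mean at most $\xi$. Therefore
\[
\E\int\Bigl|\frac1D\sum_jG_{P_j}-1\Bigr|\,dQ^{(n)}\le\sqrt{e^x/D}+2\xi\le3\xi.
\]
Also, $\E[h^2(P_j,\bar P)]\le\eta^2$. By Markov's inequality, some draw has total variation error at most $4.5\xi$ and satisfies $D^{-1}\sum_jh^2(P_j,\bar P)\le3\eta^2$.

Now move each $P_j$ to a nearest member of $\cP_0$. This adds at most $n^{-1/2}\le\xi/2$ to the error, and leaves the root mean square distance to $\bar P$ below $3\eta$. The resulting tuple is a candidate by the triangle inequality, and has both stated properties.
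\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
Choose $R$ with $\E_Q[h^2(P,R)]\le\eta^2$. Using only $\hat Q$, choose $\hat R$ with $\E_{\hat Q}[h^2(P,\hat R)]\le36\eta^2$.

Fix $w$ and consider its empirical loss on $n$ samples. Its mean squared distance from $L_R(w)$ under $Q^{(n)}$ is at most $2\eta^2$, and that from $L_{\hat R}(w)$ under $\hat Q^{(n)}$ is at most $37\eta^2$. The two laws are within total variation $1/4$. By Chebyshev's inequality, some data set therefore has empirical loss within $C\eta$ of both values. Hence $|L_R(w)-L_{\hat R}(w)|\le C\eta$ for all $w$, and
\[
\Delta_P=\sup_w|L_P(w)-L_{\hat R}(w)|
\]
satisfies $\E[\Delta_P^2]\le C\eta^2$ under both $Q$ and $\hat Q$.

Let $w_0$ minimize $L_{\hat R}$, and put
\[
\cW_0=\{w:L_{\hat R}(w)\le L_{\hat R}(w_0)+\eta/\delta\},\qquad n'=\lceil\delta^4/\eta^2\rceil\le2\delta^4/\eta^2.
\]
Let $\mathcal A$ be the set of base-learners that take values in $\cW_0$ and ignore their last $n'$ samples. Any base-learner can be moved into $\mathcal A$ in two steps.

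First, replace every output outside $\cW_0$ by $w_0$. On task $P$, this increases the loss by at most $(2\Delta_P-\eta/\delta)_+\le\delta\Delta_P^2/\eta$. Second, replace the last $n'$ samples by simulated draws from $R$. This changes the loss by at most $\sqrt{n'}\,h(P,R)(\eta/\delta+2\Delta_P)$. Both bounds have mean at most $C\delta\eta$ under $Q$, so
\[
\inf_{A\in\mathcal A}\cL_Q(A)\le\cL_Q^*+C\delta\eta.
\]

For $A\in\mathcal A$ with output $W$, the meta-population loss in either environment is the expected empirical loss of $W$ on the last $n'$ samples. Write this empirical loss as $L_{\hat R}(W)+V$. The first term lies in an interval of length $\eta/\delta$. The second satisfies $\E[V^2]\le\E[\Delta_P^2]+1/n'\le C\eta^2/\delta^4$ in both environments. The two laws of $(S,W)$ are within total variation $\delta^6$, so the Cauchy-Schwarz inequality gives
\[
|\cL_Q(A)-\cL_{\hat Q}(A)|\le\delta^6\cdot\eta/\delta+C\delta^3\cdot\eta/\delta^2\le C\delta\eta.
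\]
Any $\hat A$ that minimizes $\cL_{\hat Q}$ over $\mathcal A$ within $\delta\eta$ has the stated excess loss.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
Let $R$ be the average of the atoms $P_1,\dots,P_{2D}$, and put $u_j=\sqrt{dP_j/dR}-1$. Then $|u_j|\le\sqrt{2D}$, and $\E_R[u_j^2]\le K/n$ by convexity. Let $\gamma=\xi/(2\sqrt{K+1})$. Using a geometric grid together with the value zero, round $u_j$ to a function $\tilde u_j$ that takes at most $C'\log n$ values and satisfies $|u_j-\tilde u_j|\le\gamma(|u_j|+n^{-1/2})$. The required map is $\pi=(\tilde u_1,\dots,\tilde u_{2D})$.

To see this, resample a point from the conditional law of $R$ given $\pi$. This turns $P_j$ into the law $\tilde P_j$ with density $\E_R[(1+u_j)^2\mid\pi]$. Every nonnegative random variable $X$ satisfies $\E[(X-\sqrt{\E[X^2]})^2]\le2\,\mathrm{Var}(X)$. Applying this conditionally on $\pi$ gives
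\[
h^2(P_j,\tilde P_j)\le2\,\E_R[(u_j-\tilde u_j)^2]\le4\gamma^2(K+1)/n=\xi^2/n.
\]
The same kernel thus recovers each of $\mu^{(n)}$ and $\mu'^{(n)}$ from its quantized version within total variation $\xi$. The claim follows by data processing.
\end{proof}

For the last lemma, we recall the Jackson kernel $\kappa_s$, the probability density on $[-\pi,\pi]$ proportional to $(\sin(s\phi/2)/\sin(\phi/2))^4$. It is an even trigonometric polynomial of degree less than $2s$, and $\int\phi^2\kappa_s(\phi)\,d\phi\le C/s^2$ \cite[Ch.~7]{dl}.

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The function $p^{\otimes n}f$ is $\sqrt n$-Lipschitz in $(\sqrt{p_1},\dots,\sqrt{p_q})$. Extend it to $[0,1]^q$ with the same Lipschitz constant and with values in $[0,1]$, and substitute $\sqrt{p_a}=|\sin(\phi_a/2)|$. The result is even and $2\pi$-periodic in each variable. Convolving with $\kappa_s$ in each variable changes it by at most $Cq\sqrt n/s\le\xi$, and produces
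\begin{equation}\label{eq:cos}
\sum_{0\le j_1,\dots,j_q<2s}\beta_{j_1,\dots,j_q}\prod_{a=1}^q\cos(j_a\phi_a),\qquad|\beta_{j_1,\dots,j_q}|\le2^q.
\end{equation}

We claim that, for $j\le b$, the value $\cos(j\phi)$ has an unbiased estimator based on a $\mathrm{Bin}(b,\sin^2(\phi/2))$ count and bounded by $(b+1)e^{j^2/b}$. This bound appears in \cite{vkvk}, and we include a proof. Define $\psi_0,\dots,\psi_b$ by
\[
\sum_{i=0}^b\psi_i\binom bix^{2i}y^{2(b-i)}=(x^2+y^2)^{b-j}\,\frac{(y+\im x)^{2j}+(y-\im x)^{2j}}2.
\]
Setting $x=\sin(\phi/2)$ and $y=\cos(\phi/2)$ shows unbiasedness. For complex $x,y$ with $|x|^2+|y|^2=1$, we have $|y+\im x|^2+|y-\im x|^2=2$. The modulus of the right-hand side is then at most
\[
\max_{0\le v\le2}v^{(b+j)/2}(2-v)^{(b-j)/2}\le e^{j^2/b},
\]
the maximum being attained at $v=1+j/b$. Cauchy's estimate with $|x|^2=i/b$, together with $\binom bi(i/b)^i(1-i/b)^{b-i}\ge1/(b+1)$, proves the claim.

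Take $q$ disjoint blocks of $b$ samples, and estimate the $a$th factor in \eqref{eq:cos} from the count of letter $a$ in block $a$. By independence, this yields an unbiased estimator of \eqref{eq:cos} with the stated bound.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{A Family of Classification Tasks}

Let $\rho=\eta/2\le1/2$, so that $n\rho^2=\epsilon/4$. For $\theta\in\{\pm1\}^J$, let $P_\theta$ draw $X$ uniformly from $\{1,\dots,J\}$ and a sign $Y$ with $\E[Y\mid X]=\rho\theta_X$. Two such tasks have KL divergence at most $4\rho^2$, so every environment on this family is uniformly $\epsilon$-related. Assumption~\ref{as:model} holds whenever $J\le d$. With $\cW=\{\pm1\}^J$ and the classification loss,
\[
L_{P_\theta}(w)=\tfrac12-\tfrac\rho2\langle w,\theta\rangle,\qquad\langle w,\theta\rangle=\tfrac1J\textstyle\sum_xw_x\theta_x.
\]
We record two facts.

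First, let $\cC\subseteq\{\pm1\}^J$ have at most $e^{\epsilon/1600}$ elements, and define the score $V(w)=(n\rho)^{-1}\sum_{i\le n}Y_iw_{X_i}$. By Hoeffding's inequality,
\begin{equation}\label{eq:score}
\Pr\Bigl[\max_{w\in\cC}|V(w)-\langle w,\theta\rangle|>0.1\Bigr]\le2|\cC|e^{-\epsilon/800}\le0.01.
\end{equation}
In an environment supported on $\cC$, maximizing the score thus attains $\E\langle W,\theta\rangle\ge3/4$. The excess loss never exceeds $\rho$, so \eqref{eq:goal} bounds its mean by $3\delta\rho$. For $\delta\le1/40$, the output $\hat W$ of a meta-learned base-learner satisfying \eqref{eq:goal} must therefore obey
\begin{equation}\label{eq:must}
\E\langle\hat W,\theta\rangle\ge3/4-6\delta\ge0.6.
\end{equation}

Second, let $\theta$ be uniform on $\{\pm1\}^J$. Suppose that $W$ is computed from side information independent of $\theta$, and from samples of $P_\theta$ whose number is determined by the side information and has mean $\bar n$. Comparison with uniformly random labels shows that each sample carries at most $\rho^2$ nats about $\theta$. Hence $\sum_xI(\theta_x;W)\le\bar n\rho^2$, and Pinsker's inequality gives
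\begin{equation}\label{eq:cannot}
\E\langle W,\theta\rangle\le\sqrt{2\bar n\rho^2/J}.
\end{equation}

\subsection{Lower Bounds in Theorem~\ref{thm:main}}

\emph{Random codebooks.} Let $J=\lfloor d\rfloor\ge10\epsilon$. Draw $M=\lfloor e^{\epsilon/1600}\rfloor$ independent uniform words, and let the environment choose one of the $M$ indices uniformly. Reveal the indices of all tasks, and all words except the one used by the new task. That word is uniform and is observed through $\bar n=n+Nm/M$ samples on average. Combining \eqref{eq:must} and \eqref{eq:cannot} gives $1+Nm/(nM)\ge0.72J/\epsilon$, and therefore
\begin{equation}\label{eq:lb1}
\Nu\ge d\,(n/m)\,e^{c\epsilon}.
\end{equation}
This proves the lower bound in part (a) and the first one in part (c).

\emph{Cosets of a linear code.} Let $J=\lceil10\epsilon\rceil$, and write $\theta_I=\prod_{x\in I}\theta_x$. For a subgroup $\cC$ of $\{\pm1\}^J$, let $\cC^\perp$ consist of the sets $I$ such that $\theta_I=1$ on $\cC$. By the Gilbert-Varshamov bound, whenever $\sum_{i\le k_0}\binom Ji\le2^r$ there is a subgroup of size at most $2^r$ for which all nonempty members of $\cC^\perp$ have more than $k_0$ elements. We may thus take $|\cC|\le e^{\epsilon/1600}$ and $k_0\ge c\epsilon$.

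For $\sigma\in\{\pm1\}^J$, let $Q_\sigma$ be uniform on the coset $\sigma\cC$, and let $Q_0$ be uniform on the whole cube. Then $dQ_\sigma/dQ_0=\sum_{I\in\cC^\perp}\sigma_I\theta_I$. Under $Q_0$, the coordinates of $\theta$ remain independent given a data set $S$. Writing $\zeta_x=\E_{Q_0}[\theta_x\mid S]$, we obtain
\begin{equation}\label{eq:lr}
\frac{dQ_\sigma^{(m)}}{dQ_0^{(m)}}=\sum_{I\in\cC^\perp}\sigma_I\prod_{x\in I}\zeta_x.
\end{equation}
If $x$ does not occur in $S$, then $\zeta_x=0$. Hence $Q_\sigma^{(m)}=Q_0^{(m)}$ for $m\le k_0$.

For larger $m$, let $m_x$ be the number of occurrences of $x$. Under $Q_0$ and given the inputs, the $\zeta_x$ are independent and centered, with second moments at most $2m_x\rho^2$ by Pinsker's inequality. Since $\E[\prod_{x\in I}m_x]\le(m/J)^{|I|}$,
\[
\chi^2\bigl(Q_\sigma^{(m)}\|Q_0^{(m)}\bigr)\le\sum_{i>k_0}\binom Ji\Bigl(\frac{2m\rho^2}J\Bigr)^i\le\Bigl(\frac mn\Bigr)^{k_0}\Bigl(1+\frac{2n\rho^2}J\Bigr)^J\le\Bigl(\frac mn\Bigr)^{k_0}e^{\epsilon/2}.
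\]
By $\KL\le\chi^2$ and Pinsker's inequality, the laws of the meta-training data under $Q_\sigma$ and $Q_0$ are therefore within total variation $1/20$ whenever
\begin{equation}\label{eq:hard}
m\le k_0\qquad\mbox{or}\qquad N\le(n/m)^{k_0}e^{-\epsilon/2}/200.
\end{equation}

Assume \eqref{eq:hard}, and choose $\sigma$ uniformly. Replacing the meta-training data by independent data from $Q_0$ changes $\E\langle\hat W,\theta\rangle$ by at most $0.1$. After this replacement, \eqref{eq:cannot} applies with $\bar n=n$. Thus $\E\langle\hat W,\theta\rangle\le0.1+\sqrt{1/20}$, which contradicts \eqref{eq:must}.

This proves part (b). It also gives $\Nu\ge(en/m)^{c\epsilon}$ when $n/m$ exceeds a large absolute constant. For smaller $n/m$, the same bound follows from \eqref{eq:lb1}.

\subsection{Proof of Theorem~\ref{thm:evallower}}

Any test $f:\cZ^n\to\{0,1\}$ is a base-learner with $\cW=\{0,1\}$. Under the loss $l(w,z)=w$, its meta-population loss is $Q^{(n)}f$.

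For part (a), compare $Q_0$ with the uniform environment on the linear code $\cC$ above, and let $f$ indicate that $\max_{w\in\cC}V(w)\ge1/2$. In the latter environment, $f=1$ with probability at least $0.99$ by \eqref{eq:score}. Under $Q_0$, the probability that some $w\in\cC$ has $\langle w,\theta\rangle\ge0.3$ is at most $|\cC|e^{-0.045J}\le0.01$, so $f=1$ with probability at most $0.02$. An estimator with the stated accuracy would force the two laws of the meta-training data to be at total variation distance at least $1/3$. But the hypotheses of part (a) imply \eqref{eq:hard} when $c$ is small.

For part (b), let $J=m+1$, and let $Q_\pm$ be uniform on $\{\theta:\prod_x\theta_x=\pm1\}$. As in \eqref{eq:lr}, the likelihood ratio of a data set with respect to $Q_0$ is $1\pm\prod_x\zeta_x$. A data set of size $m$ misses some input, so $Q_+^{(m)}=Q_-^{(m)}$.

For any sample size, the total variation distance equals $\E_{Q_0}[\prod_x|\zeta_x|]$. Given that $x$ occurs $j$ times, $\E|\zeta_x|$ is the total variation distance between the laws $\mathrm{Bin}(j,(1\pm\rho)/2)$, which is at least $c\min\{1,\rho\sqrt j\}$. Take a Poisson sample size with mean $n/8$. The counts are then independent with mean $n/(8J)\ge1$, so the distance is at least $(c\epsilon/J)^{J/2}$. The sample size exceeds $n$ with probability at most $e^{-n}$. For $n\ge Cm\log m$, we conclude that
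\[
\TV\bigl(Q_+^{(n)},Q_-^{(n)}\bigr)\ge(c\epsilon/J)^{J/2}-e^{-n}>2(c'\epsilon/m)^{m/2}
\]
for an absolute constant $c'>0$. A test that attains this distance proves the claim.

\subsection{Lower Bounds in Theorem~\ref{thm:avg}}

Let $s=\lfloor c_1\sqrt n\rfloor$ for a small absolute constant $c_1$, and now let $\rho=1/(20\sqrt n)$. A task is indexed by $\phi\in[-\pi,\pi]$ and $\theta\in\{\pm1\}$. Its samples are pairs of independent signs $(X,Y)$ with $\E[X]=\frac12\sin\phi$ and $\E[Y]=\rho\theta$. For large $n$, this family satisfies Assumption~\ref{as:model} with $d=2\log n$. A prediction $w\in\{\pm1\}$ of $Y$ has classification loss $\frac12-\frac\rho2w\theta$.

In the environments $Q_\pm$, the angle $\phi$ has the Jackson density $\kappa_s$, and $\E[\theta\mid\phi]=\pm\cos(4s\phi)$. Two tasks have KL divergence at most $C(\phi-\phi')^2+4\rho^2$. Both environments are therefore $\epsilon_0$-related on average, for $\epsilon_0$ large in terms of $c_1$.

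A base-learner that knows the environment can estimate $\phi$ by the arcsine $\hat\phi$ of twice the sample mean of $X$, clipped to $[-1,1]$. For $|\phi|\le1$, the mean absolute error of $\hat\phi$ is at most $C/\sqrt n$. Let the base-learner output a random sign $W$ with mean $\pm\cos(4s\hat\phi)$. Since $\kappa_s$ has degree less than $2s$, we have $\E[\cos^2(4s\phi)]=1/2$, and so
\begin{equation}\label{eq:oracle}
\E[W\theta]\ge\tfrac12-Cs/\sqrt n-C/s^2\ge0.4.
\end{equation}
In the equal mixture of the two environments, $\theta$ is uniform and independent of $\phi$. As in \eqref{eq:cannot}, every base-learner then has $\E[W\theta]\le\sqrt{2n\rho^2}\le0.08$.

It remains to compare the meta-training data. Let $B_\phi$ be the law of $X$. The difference $Q_+^{(m)}-Q_-^{(m)}$ is the product of a difference of two probability measures on the labels and the signed measure
\[
\omega=\mathrm{Re}\int_{-\pi}^{\pi}\kappa_s(\phi)\,e^{4\im s\phi}\,B_\phi^{\otimes m}\,d\phi.
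\]
Hence $\TV(Q_+^{(m)},Q_-^{(m)})\le\|\omega\|_1$. The entries of $B_\phi^{\otimes m}$ are trigonometric polynomials of degree at most $m$, so $\omega=0$ when $m\le2s$.

For $m>2s$, we use periodicity to shift the contour to $\phi+\im y$, with $y=s/m$. The number $v=\frac12\sin(\phi+\im y)$ has $|\mathrm{Re}\,v|\le0.8$ and $|\mathrm{Im}\,v|\le0.6y$, which gives
\[
\|B_{\phi+\im y}\|_1=\tfrac12\bigl(|1+v|+|1-v|\bigr)\le1+y^2.
\]
Moreover, $e^{2\im s\phi}\kappa_s(\phi)$ is a polynomial in $e^{\im\phi}$, and the $L^1$ means of a polynomial on circles increase with the radius. Thus $\int|\kappa_s(\phi+\im y)|\,d\phi\le e^{2sy}$, and
\[
\|\omega\|_1\le\exp(2sy-4sy+my^2)=e^{-s^2/m}.
\]

If $m\le2s$ or $N\le e^{s^2/m}/20$, the two laws of the meta-training data are within total variation $1/20$. Averaged over the two environments, every meta-learner then has $\E[\hat W\theta]\le0.08+0.1$. By \eqref{eq:oracle}, its mean excess loss is at least $0.11\rho$. On the other hand, \eqref{eq:goal} bounds this mean by $\delta\eta+\delta\rho=\delta\rho(20\sqrt\epsilon+1)$, which is smaller when $\delta\le c/\sqrt\epsilon$. This proves part (a) and the lower bound in part (b).

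\end{document}
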